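# Negative Results for Equivalence Queries with Isolated Cut Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin proved that deterministic finite automata cannot be learned with polynomially many equivalence queries of polynomial size. We ask whether this remains true for randomized hypotheses whose acceptance probabilities are isolated from a cut point on every string. Her hard languages are easy for such hypotheses, but we show that the theorem survives.

For one-way probabilistic or quantum automata with constant isolation, targets with $m^2$ states and counterexamples of length at most $m$, the number or the size of the queries must be $\exp(\Omega(\sqrt{m/\log m}))$. This is optimal up to a factor $O(\log m)$ in the exponent. Polynomial bounds remain impossible at isolation $m^{-1/2+\epsilon}$. With unrestricted computation they become possible at isolation $1/(4m+6)$.

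For constant isolation we also prove a weaker, superpolynomial lower bound for four further kinds of hypothesis: probabilistic pushdown automata, probabilistic automata with a fixed number of one-way heads, $[0,1]$-valued weighted automata, and $[0,1]$-valued context-free grammars with nonnegative weights.

## 1 A Possible Way Out

Let $\Sigma=\{0,1\}$. A learning algorithm must identify the language of an unknown deterministic finite automaton (dfa) over $\Sigma$. In an *equivalence query* it proposes a hypothesis. It is then either told that the hypothesis is correct or shown a string on which it is wrong. Our learning algorithms are deterministic, and their computation is unrestricted.

Angluin [3] showed that polynomially many dfas of polynomial size do not suffice as hypotheses. She proved corresponding theorems for nondeterministic automata and context-free grammars, and closed by suggesting that a mixed strategy may be preferable to a single hypothesis. A probabilistic automaton is a mixed strategy presented as a single hypothesis. Following Rabin [15], we require it to take a definite position on every string.

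**Definition 1** *A hypothesis describes a function $f:\Sigma^*\to[0,1]$ and a cut point $\lambda$. Its language is $T=\{w:f(w)>\lambda\}$. It has isolation $\gamma$, where $0<\gamma\le 1/2$, if $|f(w)-\lambda|\ge\gamma$ for every $w$.*

We also write $T(w)$ for the characteristic function of $T$.

A *probabilistic finite automaton* (pfa) of size $h$ has $h$ states, an initial distribution, a stochastic matrix for each symbol, and a set of accepting states. A *quantum finite automaton* (qfa) of size $h$ has an initial $h\times h$ density matrix, a quantum channel for each symbol, and a final two-outcome measurement. In both cases $f(w)$ is the probability of acceptance. Every pfa is a qfa of the same size.

These hypotheses defeat the constructions in the report [3]. Each hard language there consists of the strings of some length $m$ that satisfy a set of equations $w[i]=w[j]$. To learn it, propose the conjunction of all the equations that no counterexample has violated. This language is contained in the target, so every counterexample is positive and removes an equation. At most $m^2$ queries are made.

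Such a conjunction has a small pfa, by the usual fingerprinting argument. Random choice gives $O(m)$ subsets of the equations with the following property: a string of length $m$ that violates any equation violates an odd number of them in at least a third of the subsets. The pfa picks one subset at random, and checks the length and the corresponding parity of input bits. It has $O(m^2)$ states and accepts with probability $1$ or at most $2/3$. Its isolation is therefore $1/6$.

To ask whether this works for all dfas, we use the accounting introduced in [3].

**Definition 2** *A learning algorithm for dfas is polynomial if there is a polynomial $p$ such that, at each point of each run, the number and the sizes of its hypotheses are at most $p(N,m)$. Here $N$ is the size of the target, and $m$ is the greatest length of a counterexample so far (initially $0$). For a nonincreasing function $\gamma$, the algorithm has isolation $\gamma(m)$ if each of its hypotheses does.*

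*A family of hypotheses forces $q$ queries at $(N,m)$ if the following holds for every algorithm that identifies all dfas of size at most $N$. For some such target, and some choice of counterexamples of length at most $m$, the algorithm either proposes a hypothesis outside the family or makes more than $q$ queries.*

**Theorem 3** *Let $m\ge6$ and $h\ge2$. The pfas and qfas of size at most $h$ and isolation $\gamma$ force*
$$\frac13\exp\left(\frac{\gamma^2m}{2100\,\ln h\,\ln m}\right)$$
*queries at $(m^2,m)$. In particular, if $\gamma(m)^2m/\ln^3m\to\infty$, then no polynomial algorithm learns dfas using pfas or qfas with isolation $\gamma(m)$.*

The sampled majority vote of Bshouty, Cleve, Gavaldà, Kannan and Tamon [7] limits how far this can be improved.

**Theorem 4** *(a) There is a polynomial algorithm, in the sense of Definition 2, that learns dfas using pfas with isolation $1/(4m+6)$.*

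*(b) Given $N$, $m$ and an odd number $k$, there is an algorithm that learns dfas of size at most $N$ using dfas of size at most $N^k$. It receives at most $2^{2+2(m+1)/k}(2N\ln N+N)$ counterexamples of length at most $m$.*

Take $N=m^2$ and constant isolation. By Theorem 3, the number or the size of the queries is $\exp(\Omega(\sqrt{m/\log m}))$. By Theorem 4(b), deterministic hypotheses can keep both below $\exp(O(\sqrt{m\log m}))$. Thus probabilistic and quantum hypotheses save at most a logarithmic factor in the exponent.

The closest earlier work concerns total extensions of two-party promise problems. Blondal, Hatami, Hatami, Lalov and Tretiak [6] showed that every total extension of the $n$-bit gap Hamming problem has Littlestone dimension $\Omega(\sqrt{\log n})$. This was recently improved to $\Omega(n)$ in [14]. That result supplies counterexamples which eliminate at most a constant fraction of the candidate targets. We need an exponentially small fraction, and obtain it from a statement that can be iterated over many blocks (Lemma 7).

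Göös, Harms, Riazanov, Sofronova, Sokolov and Yuan [8] gave an easy promise problem on about $n$ bits whose total extensions all need about $\sqrt n$ bits of randomized communication. Repeating their input several times already yields a bound $\exp(m^c)$, with $c<1/2$, for classical pfas. Theorem 3 attains the exponent $1/2$ and includes qfas.

A stack or a second head lets a hypothesis examine both parties' inputs together, so these two-party results do not apply directly to such models. Sections 3 and 4 treat them by a different method.

All our lower bounds use Angluin's adversary, in the following form.

**Lemma 5** *Let $H$ be a set of at least four languages, each with a dfa of size at most $N$. Suppose that for every hypothesis in some family there is a string of length at most $m$ on which the hypothesis agrees with at most a fraction $\delta$ of $H$. Then the family forces $1/(2\delta)$ queries at $(N,m)$.*

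Proof. Answer each query with such a string. After at most $1/(2\delta)$ queries, at least half of $H$ is consistent with all the answers. At least two targets remain, so the algorithm cannot yet stop. Q.E.D.

## 2 Equivalence Queries and PFAs and QFAs

We change Angluin's class by taking a vote among her tests. Write $w\in\Sigma^{2nk}$ as $x_1y_1\cdots x_ky_k$, with $x_j,y_j\in\Sigma^n$. For $I=(i_1,\ldots,i_k)\in\{1,\ldots,n\}^k$, let
$$L_I=\{w\in\Sigma^{2nk}: x_j[i_j]=y_j[i_j]\text{ for more than }k/2\text{ values of }j\}.$$
These $n^k$ languages are distinct, since the positions on which membership depends determine $I$. A dfa for $L_I$ records its position, a count and one bit, so $2(2nk+1)(k+1)+1$ states suffice. Let $a(w)$ be the fraction of all pairs $(j,i)$ for which $x_j[i]=y_j[i]$.

We use just one property of a hypothesis $T$, the Littlestone dimension [9] of its left quotients. A suffix $v$ divides a finite set $A$ of prefixes into the parts $\{u\in A:T(uv)=b\}$, for $b=0,1$. Every nonempty $A$ has dimension at least $0$. It has dimension at least $t+1$ if some suffix divides it into two nonempty parts, both of dimension at least $t$.

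Passing to a subset never increases the dimension. Whenever a suffix divides a set into two nonempty parts, at least one part has smaller dimension than the set. We say that $T$ has *dimension at most $d$* if every nonempty finite set of prefixes does.

The first lemma is Nayak's entropy argument [12]; see also [1]. Entropies use natural logarithms.

**Lemma 6** *The language of a qfa of size $h$ and isolation $\gamma$ has dimension at most $(\ln h)/(2\gamma^2)$.*

Proof. Let $\rho_u$ be the state after reading $u$, and let $S$ denote von Neumann entropy. We show that if $A$ has dimension at least $t$, then some mixture of the states $\rho_u$, $u\in A$, has entropy at least $2\gamma^2t$. This is clear for $t=0$.

Suppose $v$ divides $A$ into two parts of dimension at least $t$, and let $\sigma_0,\sigma_1$ be mixtures for these parts. Reading $v$ and measuring accepts $\sigma_0$ and $\sigma_1$ with probabilities that differ by at least $2\gamma$. For a fair bit $b$, Pinsker's inequality shows that the outcome on $\sigma_b$ has mutual information at least $2\gamma^2$ with $b$. By Holevo's bound,
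$$S\left(\frac{\sigma_0+\sigma_1}2\right)\ge\frac{S(\sigma_0)+S(\sigma_1)}2+2\gamma^2.$$
This completes the induction. No state has entropy greater than $\ln h$. Q.E.D.

The next lemma makes the two halves of a block nearly equal, with almost no effect on the probability of acceptance. It combines a refinement into nearly homogeneous sets, as in Malliaris and Shelah [10], with Marton's coordinate-by-coordinate coupling [11].

**Lemma 7** *Let $T$ have dimension at most $d$. Let $u\in\Sigma^*$, $n\ge1$, $\ell\ge0$ and $0<\eta<1/2$. There is a random pair $x,y\in\Sigma^n$ such that:*

1. *The expected number of $i$ with $x[i]\ne y[i]$ is at most $\sqrt{nd\ln(e/\eta)/2}$.*
2. *If $s\in\Sigma^\ell$ is uniform and independent of the pair, and $z\in\Sigma^{2n+\ell}$ is uniform, then $|\mathbf E\,T(uxys)-\mathbf E\,T(uz)|\le n\eta$.*

*The same holds, for another pair, with $x[i]=y[i]$ in place of $x[i]\ne y[i]$.*

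Proof. Let $x$ be uniform. We build a decision tree that identifies $x$ in $n$ stages. Each node is associated with the set $A\subseteq\Sigma^n$ of strings that reach it.

Stage $i$ proceeds as follows. Suppose there is a suffix $v$ such that each value of $T(uxv)$ occurs on more than a fraction $\eta$ of the current set. Then test $T(uxv)$, and repeat. Such a *suffix test* strictly shrinks the set. When none is available, end the stage by testing $x[i]$.

Let $p_i$ be the fraction of strings with $x[i]=1$ at the node where $x[i]$ is tested. At this node we generate $y[i]$ from $x[i]$ with fresh coins. The less likely value is copied, and the more likely value is flipped just often enough to make $y[i]$ fair. Given the node, $y[i]\ne x[i]$ with probability $|p_i-1/2|$.

To prove (1), let $\mathsf h$ be the binary entropy function. At each suffix test, designate a child whose set of prefixes $ux$ has smaller dimension than the parent's. If $q>\eta$ is the conditional probability of that child, then
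$$\mathsf h(q)\le q\ln(e/q)\le q\ln(e/\eta).$$
A path enters a designated child at most $d$ times. The expected sum of the numbers $q$ along the path equals the expected number of these entries, so it is at most $d$.

The leaf determines $x$. The chain rule for entropy therefore gives
$$n\ln2\le\mathbf E\sum_i\mathsf h(p_i)+d\ln(e/\eta).$$
Since $\ln2-\mathsf h(p)\ge2(p-1/2)^2$, we have $\mathbf E\sum_i(p_i-1/2)^2\le d\ln(e/\eta)/2$. The Cauchy–Schwarz inequality gives (1).

To prove (2), let $y'\in\Sigma^n$ be uniform and independent of everything else. Put
$$V_i=\mathbf E\,T\bigl(u\,x\,y[1..i]\,y'[i+1..n]\,s\bigr).$$
It suffices to show that $|V_i-V_{i-1}|\le\eta$.

Condition on the node $A$ at which $x[i]$ is tested, and on $y[1..i-1]$, $y'[i+1..n]$ and $s$. The earlier bits of $y$ were generated from independent coins and the path to this node. Hence $x$ is still uniform on $A$, and $y[i]$ is still fair. Let
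$$v_b=y[1..i-1]\,b\,y'[i+1..n]\,s,\qquad \Delta(x)=T(uxv_1)-T(uxv_0).$$
The conditional contribution to $V_i-V_{i-1}$ is $\mathbf E[\Delta(x)(y[i]-1/2)]$.

No suffix test is available at $A$, so there is a constant $\Delta_0$ with $\mathbf E|\Delta(x)-\Delta_0|\le2\eta$. The constant contributes nothing, because $y[i]$ is fair. The remainder contributes at most $\eta$ in absolute value.

For the last assertion, complement each $y[i]$ as it is generated. The bit remains fair, and the same proof applies. Q.E.D.

**Lemma 8** *Let $T$ have dimension at most $d$. Suppose $k\ge1$, $2nk\le m$ and $n>128d\ln(2em)$. Then some $w\in\Sigma^{2nk}$ satisfies either $w\notin T$ and $a(w)\ge3/4$, or $w\in T$ and $a(w)\le1/4$.*

Proof. Suppose first that $T$ contains at most half of $\Sigma^{2nk}$. Generate $w$ one block at a time by Lemma 7, with $\eta=1/(2m)$. For block $j$, take $u$ to be the blocks already generated and $\ell=2n(k-j)$.

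Summing (2) over the blocks gives
$$\Pr[w\in T]\le1/2+nk\eta\le3/4.$$
By (1),
$$\mathbf E[1-a(w)]\le\sqrt{d\ln(2em)/(2n)}<1/16,$$
so $\Pr[a(w)<3/4]<1/4$. Some outcome avoids both events.

If $T$ contains more than half of $\Sigma^{2nk}$, use the last assertion of Lemma 7. Then $\Pr[w\notin T]\le3/4$ and $\Pr[a(w)>1/4]<1/4$. Q.E.D.

*Proof of Theorem 3.* Put
$$d=\frac{\ln h}{2\gamma^2},\qquad n=\lfloor128d\ln(2em)\rfloor+1,\qquad k=\left\lfloor\frac m{2n}\right\rfloor.$$
We claim that $e^{k/8}/2$ queries are forced. This is trivial if $k=0$. Otherwise $m\ge256k$, and each $L_I$ has a dfa of size at most $m^2$.

Given a hypothesis, take $w$ from Lemmas 6 and 8. For uniformly random $I$, the $k$ tests are independent, and the expected number of successes is $ka(w)$. By Hoeffding's inequality, $L_I$ agrees with the hypothesis on $w$ with probability at most $e^{-k/8}$. Lemma 5 proves the claim.

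Since $d\ge1$ and $m\ge6$, we have $n\le129\gamma^{-2}\ln h\ln m$. Also $e^{k/8}/2\ge e^{m/(16n)}/3$. This gives the stated bound.

For a polynomial algorithm, both $h$ and the number of queries in this run are at most $m^{O(1)}$. The bound then requires $\gamma(m)^2m=O(\ln^3m)$. Q.E.D.

*Proof of Theorem 4.* Let $V$ be the set of $N$-state dfas, with a fixed start state, that are consistent with the counterexamples so far. Then $\ln|V|\le2N\ln N+N$. Let $\delta=2^{-2-2(m+1)/k}$, and draw $k$ independent uniform members of $V$.

Suppose that less than a fraction $\delta$ of $V$ assigns some label to a string. The majority of the sample assigns that label with probability at most $2^k\delta^{k/2}=2^{-m-1}$. There are fewer than $2^{m+1}$ strings of length at most $m$. Hence there is a sample whose majority agrees with at least a fraction $\delta$ of $V$ on each of them.

Propose this majority. A counterexample of length at most $m$ removes at least a fraction $\delta$ of $V$. Every counterexample removes at least one machine. The product construction now gives (b).

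For (a), let $m$ be the greatest counterexample length so far, and take $k=2m+3$, so that $\delta\ge1/8$. Represent the majority by the pfa that runs a uniformly chosen member of the sample. It has $kN$ states and isolation $1/(2k)$ at the cut point $1/2$.

Start with $N=1$, and increase $N$ whenever $V$ is empty. It never exceeds the size of the target. At most $m$ counterexamples have increased the greatest length. For each value of $N$ there are $O(N\log 2N)$ others. Q.E.D.

## 3 Equivalence Queries and Multihead and Weighted Automata

A *probabilistic multihead automaton* of size $h$ has $h$ states and a fixed number of one-way heads, on an input with a right endmarker. At each step it randomly chooses a new state and a possibly empty set of heads to advance. The distribution depends on the state and the scanned symbols. Here $f(w)$ is the probability of reaching the accepting state, at which the machine halts.

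A *bounded weighted automaton* of size $h$ computes $f(w)=\alpha^{\mathsf T}M_{w[1]}\cdots M_{w[|w|]}\beta$, with real $h\times h$ matrices. Weights may be negative, but every value of $f$ must lie in $[0,1]$.

With polynomial size, these machines can retrieve any one of $m$ earlier symbols at the request of a suffix. Thus Lemma 6 has no analog for them. The argument that replaces it will also handle grammars.

**Theorem 9** *Consider bounded weighted automata, or probabilistic automata with a fixed number of one-way heads. There is a constant $c>0$, depending on the model, such that for all sufficiently large $N$ and all $h\ge N$, the hypotheses of size at most $h$ and isolation $\gamma$ force*
$$\frac1N\exp\left(\frac{c\gamma^2\ln^3N}{\ln h}\right)\tag{$*$}$$
*queries at $(N,N)$. In particular, hypotheses of polynomial size and constant isolation force $N^{\Omega(\log N)}$ queries.*

Fix $r\ge2$. A *cylinder product* is a function $\phi_1\cdots\phi_r$ of $r$ strings $u_1,\ldots,u_r$ of a fixed common length, where $\phi_t$ takes values in $[-1,1]$ and does not depend on $u_t$. Let $\|F\|$ be the least sum of the absolute values of the coefficients in an expression for $F$ as a linear combination of cylinder products. Then $\|1\|\le1$ and $\|FF'\|\le\|F\|\,\|F'\|$.

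Call a class of hypotheses *$r$-decomposable* if there is a constant $C$ with the following property. For every hypothesis $f$ of size $h$, every $k\ge1$ and every common length $\ell\ge1$, the function
$$F(u_1,\ldots,u_r)=f\bigl((u_1\cdots u_r)^k\bigr)$$
satisfies $\|F\|\le(hm)^{Ck}$, where $m=r\ell k$. We call the $rk$ consecutive substrings of length $\ell$ *segments*.

**Lemma 10** *Probabilistic automata with $r-1$ one-way heads are $r$-decomposable. Bounded weighted automata are $2$-decomposable.*

Proof. Divide a multihead computation into phases. A phase ends when a head enters a new segment or reaches the endmarker, or when the machine accepts. There are at most $(r-1)rk+1\le r^2k$ phases. Classify accepting computations by the state and head positions at the ends of their phases. There are at most $(h(m+1)^{r-1}+1)^{r^2k}$ classes.

By the Markov property, the probability of a class is a product of probabilities, one for each phase. Each factor depends on at most $r-1$ segments, so it is independent of some $u_t$. Thus each class contributes one cylinder product.

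For a weighted automaton, expand the matrix product over the states at the $2k+1$ ends of segments. This shows that the matrix $F(u_1,u_2)$ has rank $\rho\le h^{2k+1}$. Choose a $\rho\times\rho$ submatrix whose determinant has greatest absolute value. By Cramer's rule, every row of $F$ is a combination of the corresponding $\rho$ rows, with coefficients in $[-1,1]$. Those rows have entries in $[0,1]$, so $\|F\|\le\rho$. Q.E.D.

We now define the hard class. Let $K$ be a large perfect square, and let $b$ be the least integer with
$$2^b-1\ge(r-1)K^{2^r}.$$
Identify $\Sigma^b$ linearly with the field $\mathbb F$ of $2^b$ elements. A segment of length $Kb$ is then a vector in $\mathbb F^K$. For $u=(u_1,\ldots,u_r)$, let $\chi_i(u)=1$ if the first bit of the field product $u_1[i]\cdots u_r[i]$ is $0$. Let $\chi_i(u)=-1$ otherwise. We say that $u$ *passes test $i$* if $\chi_i(u)=1$.

Let $P(i)$ be the set of strings $u_1\cdots u_r$ that pass test $i$. Let $H(K,k)$ consist of the $K^k$ distinct languages
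$$P(i_1)\cdot P(i_2)\cdots P(i_k).$$
Their strings have length $m=rKbk$. A dfa for one of them stores its position, a running product and the field element being read. Thus $(m+1)2^{2b}+1$ states suffice. If $k\le\ln K$ and $K$ is large, this is at most $K^a$, where $a=2^{r+1}+2$.

The analog of Lemma 8 is the following.

**Lemma 11** *Let $K$ be sufficiently large. Let $F:(\mathbb F^K)^r\to[0,1]$ satisfy $|F-\lambda|\ge\gamma$ everywhere, and suppose that*
$$\ln(2\|F\|+1)\le\gamma^2\ln^2K/200.$$
*If $F(u)>\lambda$ whenever $u$ passes all $K$ tests, then $F(u)>\lambda$ for some $u$ that passes at most $\sqrt K$ tests.*

We prove it in the next two subsections. First we derive the following consequence, which together with Lemma 10 proves Theorem 9.

**Lemma 12** *Every $r$-decomposable class satisfies the bound $(*)$, with $c$ depending only on $r$ and $C$.*

Proof. Let $K$ be the greatest perfect square with $K^a\le N$. For large $N$ we have $\ln K\ge(\ln N)/(2a)$. Put
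$$k=\left\lfloor\frac{\gamma^2\ln^2K}{200(2C+1)\ln h}\right\rfloor\le\ln K.$$
We claim that $K^{k/2}/2$ queries are forced. This is trivial for $k=0$. Otherwise $m\le N\le h$, so the function $F$ of any permitted hypothesis satisfies
$$2\|F\|+1\le2h^{2Ck}+1\le h^{(2C+1)k}.$$
Hence it meets the norm condition of Lemma 11.

Suppose the hypothesis rejects $(u_1\cdots u_r)^k$ for some $u$ that passes every test. Then it disagrees with all of $H(K,k)$ on that string. Otherwise, by Lemma 11, it accepts such a string for some $u$ that passes at most $\sqrt K$ tests. That string belongs to at most a fraction $K^{-k/2}$ of $H(K,k)$. Lemma 5 proves the claim.

Finally,
$$\frac{K^{k/2}}2\ge\frac1{2\sqrt K}\exp\left(\frac{\gamma^2\ln^3K}{400(2C+1)\ln h}\right),$$
and $2\sqrt K\le N$. Q.E.D.

### 3.1 Two estimates

Let $U$ be the distribution in which $u_1,\ldots,u_{r-1}$ are uniform in $(\mathbb F\setminus\{0\})^K$ and $u_r$ is uniform in $\mathbb F^K$, all independently. Under $U$ the $\chi_i$ are independent fair signs. Write $\chi_S=\prod_{i\in S}\chi_i$.

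The first estimate is the argument of Babai, Nisan and Szegedy [5], applied to field products as in [4].

**Lemma 13** *For every $F$ and every $S\subseteq\{1,\ldots,K\}$, we have $|\mathbf E_U[F\chi_S]|\le\|F\|K^{-2|S|}$.*

Proof. It suffices to treat a cylinder product $\phi_1\cdots\phi_r$. For $t=1,\ldots,r-1$ in turn, apply Cauchy–Schwarz to replace $u_t$ by two independent copies and remove the factors arising from $\phi_t$. The remaining factors arise from $\phi_r$ and do not depend on $u_r$. We obtain
$$|\mathbf E_U[\phi_1\cdots\phi_r\chi_S]|^{2^{r-1}}\le\mathbf E\left|\mathbf E_{u_r}\prod_{\omega\in\{0,1\}^{r-1}}\chi_S(u_1^{\omega_1},\ldots,u_{r-1}^{\omega_{r-1}},u_r)\right|.$$
The product on the right is a nontrivial additive character of $\mathbb F$, evaluated at
$$\sum_{i\in S}u_r[i]\prod_{t<r}(u_t^0[i]+u_t^1[i]).$$
Its mean over $u_r$ vanishes unless every $i\in S$ has some $t<r$ with $u_t^0[i]=u_t^1[i]$. The probability of this event is at most $((r-1)/(2^b-1))^{|S|}\le K^{-2^r|S|}$. Q.E.D.

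A classical theorem of Bernstein says that a function with exponentially good polynomial approximations is analytic. Such a function cannot vanish on an interval unless it vanishes everywhere. We need a finite version of this fact.

**Lemma 14** *Let $D\ge1$ and $J\ge2$ be integers, and let $0<\theta_0\le1/2$. Let $g:\mathbb R\to[0,1]$ satisfy $g(\pi)=1$, and $g\le e^{-J}$ on $[-\theta_0,\theta_0]$. Suppose that for each $j=1,\ldots,J$ there is a real trigonometric polynomial $q_j$ of degree at most $Dj$ with $|g-q_j|\le2e^{-j}$ on $\mathbb R$. Then $J\theta_0\le2e^{23D}$.*

Proof. Put $q_0=0$ and $\sigma=1/(2D)$. On the real line, $|q_j-q_{j-1}|\le8e^{-j}$.

By the maximum principle, a trigonometric polynomial of degree $n$ that is bounded by $M$ on the real line is bounded by $Me^{n|\operatorname{Im}\zeta|}$ at a complex point $\zeta$. Therefore, for $|\operatorname{Im}\zeta|\le\sigma$,
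$$|q_J(\zeta)|\le\sum_{j\ge1}8e^{-j/2}<13.$$

Let $\varphi=q_J/13$. Then $|\varphi|\le1$ on this strip, $|\varphi|\le e^{-J}$ on $[-\theta_0,\theta_0]$, and
$$|\varphi(\pi)|\ge(1-2e^{-2})/13>e^{-3}.$$
The function $\varphi$ has period $2\pi$ and is real on the real line. Apply the maximum principle to the strip $|\operatorname{Im}\zeta|\le\sigma/2$. It gives a point $\zeta_0=\xi+i\sigma/2$, with $|\xi|\le\pi$, at which $|\varphi(\zeta_0)|\ge e^{-3}$.

We now use the two-constants theorem [16] in the strip $0<\operatorname{Im}\zeta<\sigma$. It states that if an analytic function has modulus at most $1$, and at most $e^{-J}$ on a boundary interval, then its modulus at an interior point is at most $e^{-J\omega}$. Here $\omega$ is the harmonic measure of the interval from that point. At $\zeta_0$, the Poisson kernel of the strip gives
$$\omega=\int_{-\theta_0}^{\theta_0}\frac{d\theta}{2\sigma\cosh(\pi(\theta-\xi)/\sigma)}\ge\frac{\theta_0}\sigma e^{-\pi(\pi+1/2)/\sigma}\ge2\theta_0e^{-23D}.$$
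Since $J\omega\le3$, the lemma follows. Q.E.D.

### 3.2 Proof of Lemma 11

We pass from a norm bound to a univariate polynomial by averaging, an idea due to Razborov [17]. Because the cut point is isolated on every input, we can do so at every accuracy for one and the same function.

Let $T(u)$ be $1$ if $F(u)>\lambda$ and $0$ otherwise. Suppose, for a contradiction, that $T(u)=0$ whenever $u$ passes at most $\sqrt K$ tests. For $-1\le t\le1$, put
$$G(t)=\mathbf E_U\Bigl[T\prod_{i=1}^K(1+t\chi_i)\Bigr].$$
This is the mean of $T$ under a distribution in which the tests are passed independently, each with probability $(1+t)/2$. Let $g(\theta)=G(-\cos\theta)$. Then $0\le g\le1$ and $g(\pi)=1$.

Put $J=\sqrt K$ and $\theta_0=K^{-1/4}/2$. For $|\theta|\le\theta_0$, each test is passed with probability at most $\theta^2/4\le1/(16J)$. Hence
$$g(\theta)\le\binom KJ(16J)^{-J}\le(e/16)^J\le e^{-J}.$$

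It remains to construct the approximations. For $j\ge1$, let $R=j\lceil1/(2\gamma^2)\rceil\le j/\gamma^2$, and put
$$F_j=\sum_{i>\lambda R}\binom RiF^i(1-F)^{R-i}.$$
Hoeffding's inequality gives $|F_j-T|\le e^{-j}$ everywhere. Also,
$$\|F_j\|\le(2\|F\|+1)^R\le K^{j(\ln K)/200}.$$

Let $D=\lceil(\ln K)/200\rceil+1$, and define
$$p_j(t)=\sum_{|S|\le Dj}t^{|S|}\,\mathbf E_U[F_j\chi_S].$$
Without the restriction on $|S|$, this sum would be within $e^{-j}$ of $G(t)$. By Lemma 13, the omitted terms have total absolute value at most
$$\|F_j\|\sum_{l>Dj}K^lK^{-2l}\le\|F_j\|K^{-Dj}\le K^{-j}\le e^{-j}.$$

Thus the functions $q_j(\theta)=p_j(-\cos\theta)$ satisfy the conditions of Lemma 14. We conclude that
$$K^{1/4}\le4e^{23D}\le4e^{46}K^{23/200},$$
which is false for large $K$. Q.E.D.

## 4 Equivalence Queries and Weighted Grammars

A *bounded weighted grammar* of size $h$ has $h$ nonterminals, a start symbol, and a nonnegative weight for each rule $A\to BC$ or $A\to a$. An absent rule has weight $0$. The weight of a parse tree is the product of the weights of its rules, and $f(w)$ is the total weight of the parse trees of $w$. The value on the empty string is given separately. We require $f(w)\le1$ for each $w$. The values need not sum to $1$.

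**Theorem 15** *Bounded weighted grammars satisfy the bound $(*)$. In particular, no polynomial algorithm learns dfas using bounded weighted grammars of constant isolation.*

By Lemma 12, it suffices to prove the following. We cut parse trees into Angluin's two kinds of piece [3]: complete subtrees, and subtrees with one hole.

**Lemma 16** *Bounded weighted grammars are $3$-decomposable.*

Proof. Consider arbitrary strings $w\in\Sigma^m$, divided into $s=3k$ segments. For a node of a parse tree, its *boundary set* consists of the boundaries between segments that lie strictly inside its span.

Any two boundary sets in a tree are nested or disjoint. There are $s-1$ boundaries, so at most $2s-3$ distinct nonempty boundary sets occur. The nodes with a given nonempty boundary set form a downward path, which we call a *chain*.

The spans of the nodes of a chain all begin in one segment and all end in one later segment. A subtree hanging from the chain above its bottom node lies within one of these two segments. Each child of a bottom node either lies within one segment or is the top of another chain.

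Mark the root, the bottom of each chain, and the children of these bottoms. At most $6s$ nodes are marked. The *skeleton* of the tree is the set of triples $(A,i,j)$ giving the nonterminal and span of each marked node. There are at most $(hm^2+1)^{6s}$ skeletons.

The trees with a given skeleton are obtained by making the following choices independently.

1. For each chain, choose a tree with one hole, leading from the prescribed top to the prescribed bottom. This piece is trivial if the two coincide.
2. For each marked node that lies within one segment, choose a complete subtree with the prescribed nonterminal and span.

The rule at each bottom node is fixed by the skeleton. Every combination of choices has the same skeleton. Indeed, in a piece of the first kind the nodes on the path to the hole have the chain's boundary set, and the other nodes have empty boundary sets.

Consequently, the total weight of the trees with this skeleton has the form
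$$\kappa\,g_1(w)\cdots g_l(w),$$
where $\kappa\ge0$ and each $g_i\ge0$ sums the weights of the choices for one piece. The functions $g_i$ depend on pairwise disjoint sets of positions. Each of these sets meets at most two segments.

Discard the term if it is identically zero. Otherwise scale each $g_i$ to have maximum $1$, and adjust $\kappa$. Since the sets of positions are disjoint, one string attains all these maxima together. All the terms are nonnegative and $f\le1$, so $\kappa\le1$.

Now substitute $w=(u_1u_2u_3)^k$. Each $g_i$ is independent of at least one $u_t$, so $g_1\cdots g_l$ is a cylinder product. Hence
$$\|F\|\le(hm^2+1)^{18k}\le(hm)^{54k}.$$
Q.E.D.

A *probabilistic pushdown automaton* is a probabilistic automaton with one one-way head, as in Section 3, together with a stack. A move may depend on the top stack symbol, and may push or pop one symbol. Its size is the number of states plus the number of stack symbols. We place no bound on its running time.

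**Corollary 17** *Probabilistic pushdown automata satisfy the bound $(*)$. In particular, no polynomial algorithm learns dfas using probabilistic pushdown automata of constant isolation.*

Proof. We use the standard conversion of weighted pushdown automata to weighted grammars [2, 13]. Record the scanned symbol in the state, and empty the stack on acceptance. The triple construction then gives a grammar of polynomial size whose parse trees correspond to accepting computations, with weights equal to their probabilities.

Make the rules binary. Remove empty rules by summing the weights of the derivations of the empty string. Remove unit rules by summing over their chains. These steps preserve $f$ on nonempty strings, with sums taken in $[0,\infty]$ and $0\cdot\infty=0$.

A rule of infinite weight cannot occur in a parse tree of nonzero weight, because $f\le1$. Such rules can therefore be deleted. The result is a bounded weighted grammar of size $h^{O(1)}$, and Theorem 15 applies with a smaller constant $c$. Q.E.D.

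## 5 Comments

The lower bounds use no complexity assumption. They allow weights of unlimited precision, and they need the cut point to be isolated only on strings of the one length used by the adversary. The targets are always dfas for languages of fixed length, including in Section 4. Theorem 4 bounds only the number and size of the queries. We do not claim that its hypotheses can be found in polynomial time.

Some restriction on access to the input is necessary. A two-way dfa can run the $2m+3$ voters of Theorem 4(a) one after another and count their votes, using polynomially many states. So can a one-way automaton with $2m+3$ heads.

Lemma 11 also applies to communication among $r$ players with inputs on their foreheads. The acceptance probability of a randomized protocol using $t$ bits has norm at most $2^t$. For fixed $r$, the players can distinguish inputs that pass every test from inputs that pass at most $\sqrt K$ tests with $O(\log K)$ bits. Every total extension of this promise problem requires $\Omega(\log^2K)$ bits. For two players, [8] gives a much larger separation. We know of no earlier such separation for three or more.

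Two gaps remain. For pfas and qfas, the isolation at which polynomial learning becomes possible lies between about $1/m$ and about $1/\sqrt m$, and we have not located it. For the models of Sections 3 and 4, our lower bound is only quasipolynomial, and we have no matching upper bound.
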